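# Heuristics for the 0-1 Min-Knapsack Problem with Hidden Sizes: The Query Exponent of Every Fixed Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 0-1 min-knapsack problem when the costs are known, the nonnegative sizes and the demand are hidden, and one can only test whether a chosen subset is feasible. For every fixed integer $k\ge1$ we give a randomized heuristic that makes $n^k(\log n)^{O(1)}$ tests and, with high probability, returns a solution of cost at most $1+1/k$ times the optimum. The costs are arbitrary positive numbers, and the ratio has no error term. Every fixed ratio below $1+1/k$ requires $\Omega(n^{k+1})$ tests. Hence, for every fixed $\rho>1$, the randomized query complexity of ratio $\rho$ is $n^{\lceil 1/(\rho-1)\rceil}$ up to a polylogarithmic factor.

## 1 Introduction

When all data of the 0-1 min-knapsack problem are known, good solutions are easy to find. Csirik, Frenk, Labbé and Zhang [2] proved that a greedy heuristic of Gens and Levner [3], which takes $O(n\log n)$ time, has a worst-case bound of 2. They refined it to reach $3/2$ in $O(n^2)$ time. Both heuristics, like the classical approximation schemes, read the item sizes. Much less is known when the constraint is a black box that only accepts or rejects a proposed solution.

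We consider the problem

$$\text{minimize }\sum_{j\in S}c_j\qquad\text{s.t.}\quad \sum_{j\in S}a_j\ge M,\qquad S\subseteq\{1,\dots,n\}.$$

The costs $c_j>0$ are given. The sizes $a_j\ge0$ and the demand $M$ are hidden. A *test* reveals whether a set of our choice is feasible. We assume that the set of all items is feasible, denote the optimal cost by $OPT$, and measure a heuristic by its number of tests.

Lower bounds for knapsack algorithms restricted to oracle tests go back to Hausmann, Kannan and Korte [4]; see [10] for approximate solutions. Lowd and Meek [7] met the present problem in the study of linear classifiers. For equal costs they obtained ratio 2 with polynomially many tests, even for sizes of unknown sign when a feasible set is given. Nelson et al. [9] treat unequal costs, but with continuous variables. For the max-knapsack problem with hidden sizes, Messana et al. [8] give learning-based heuristics and a lower bound of order $n^{1/\varepsilon}$ for deterministic $(1-\varepsilon)$-approximation. For the problem above we know of no published guarantee below 2, or for general costs, with polynomially many tests.

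In this paper we determine the exponent of the number of tests for every fixed ratio. For fixed $k$, a randomized heuristic attains the bound $1+1/k$ with high probability, using $n^k(\log n)^{O(1)}$ tests and polynomial time. Any smaller fixed bound needs $\Omega(n^{k+1})$ tests. Thus the bounds 2 and $3/2$ of [2] can be kept without seeing a single size, with a nearly linear and a nearly quadratic number of tests. They are also the best constants obtainable with that many tests. The power of the logarithm depends on $k$ and is large, so the result is an asymptotic one.

The lower bound shows that the ratio $1+1/k$ leaves no room for the usual rounding errors. We therefore proceed in two stages. The first heuristic rounds, but it beats $1+1/k$ by a constant unless the optimal solution consists almost entirely of many items of nearly equal cost. The second heuristic treats that case by a local search on the true costs, and calls the first one on the remaining items.

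We use several known devices: geometric classes with guessed cardinalities (see [1]), shifting [5], and the trimming of lists of partial solutions [6]. Our exchanges extend the two-for-one exchange of [7], and our deletion passes resemble the heuristic $GR^+$ of [2].

## 2 The Heuristic

We write $a(S)$ and $c(S)$ for the size and cost of a set $S$, and $\sigma(S)=a(S)-M$ for its *surplus*. To work on a set of items *with base $F$* means to add the disjoint set $F$ to every tested set. This gives a problem of the same type, with demand $M-a(F)$. The letter $n$ always denotes the original number of items, which we may assume to be large.

Fix an integer $k\ge1$ and $0<\varepsilon\le1/50$, and put

$$w=\lceil 2/\varepsilon^2\rceil,\qquad \Lambda=(1+\varepsilon)^w,\qquad \delta=\frac{\varepsilon}{8(k+1)w^2\Lambda}.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $\varepsilon$.

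A *block* is a set $X=C_1\cup\dots\cup C_w$, where the *class* $C_j$ consists of items with costs in $(g_{j+1},g_j]$, and $g_j=(1+\varepsilon)g_{j+1}$. Its *floor* is $\ell=g_{w+1}=g_1/\Lambda$. The next two procedures work on $X\cup Z$, where $Z$ is a set of items that each cost at most $\ell$.

The first procedure receives a feasible set $S$ and a *ruler*, which is either a class or $Z$. It tries to delete items of the ruler from $S$, making up for each by at most $k$ swaps within classes. The number $\nu=O(\log n)$ is fixed in Section 3.

**Procedure SWEEP**

*Step 1.* Put $d_i=\lfloor\delta|S\cap C_i|\rfloor$ for all $i$. These numbers stay fixed during the sweep. No set is marked.

*Step 2.* If the ruler is $C_j$ and $d_j+1$ exchanges have been made, or if the ruler is $Z$ and $S\cap Z=\emptyset$, return $S$; the sweep *succeeds*. Otherwise choose an unmarked set $T\subseteq X\setminus S$ with $0\le|T|\le k$. If there is none, return $S$; the sweep *stalls*.

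*Step 3 (examination of $T$).* Put $u_i=|T\cap C_i|$, increased by one if $C_i$ is the ruler. Draw $\nu$ independent sets $U\subseteq S$. Each consists of a uniformly random $u_i$-subset of $S\cap C_i$ for every $i$ and, if the ruler is $Z$, one item of $S\cap Z$ chosen with probability proportional to its cost. Test the sets $(S\setminus U)\cup T$. If none is feasible, or if no such $U$ exists, mark $T$ and go to Step 2.

*Step 4 (exchange).* Take a draw $U$ that gave a feasible set. Let $x$ be an item of $U$ in the ruler, and pair the items of $T$ with those of $U-x$ within classes. With at most $2^k$ tests, find an inclusion-minimal set of pairs such that $S$ stays feasible when these pairs are swapped and $x$ is deleted. Make this exchange, unmark the empty set, and go to Step 2.

The second procedure receives nonnegative integer *quotas* $m_1,\dots,m_w$ with sum $q\ge1$.

**Procedure BLOCK**

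*Step 1.* Put $d=\lfloor4\delta q\rfloor$ and $E=2(k+1)wd$. Add to each class $C_j$ a supply of $2q$ dummy items of size 0 and cost $g_j$. They are omitted from all tests and from the output. Put $S=X\cup Z$, and stop without output if $S$ is infeasible.

*Step 2.* Replace $S$ by the result of SWEEP with ruler $Z$.

*Step 3.* Call $C_j$ *overfull* if $|S\cap C_j|>m_j+E$. For each overfull class, run SWEEP with ruler $C_j$ from the set $S\cup C_{j+1}\cup\dots\cup C_w\cup Z$. If one of these sweeps succeeds, replace $S$ by its result and go to Step 2. Otherwise return $S$.

The heuristic itself receives a cost bound $B>0$.

**Algorithm $H(B)$**

*Step 1.* Discard the items that cost more than $B$. Put those that cost at most $\varepsilon B/n$ into the base; they are added to the output.

*Step 2.* For each shift $s=1,\dots,w$, divide the other items into blocks $X_1,\dots,X_L$ with floors $\ell_i=B(1+\varepsilon)^{-s-(i-1)w}$, where $L=O(\log n)$. Put $Z_i=X_{i+1}\cup\dots\cup X_L$ and $\mathcal L_0=\{\emptyset\}$. For $i=1,\dots,L$ do the following.

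(a) Put all members of $\mathcal L_{i-1}$ into a new list. For each $F\in\mathcal L_{i-1}$, run BLOCK on $X_i\cup Z_i$ with base $F$, once for every nonzero quota vector whose entries are 0 or of the form $\lfloor(1+\varepsilon)^h\rfloor\le2n$ with integer $h\ge0$. For each output $S$, record $F\cup S$ as a candidate and add $F\cup(S\cap X_i)$ to the new list.

(b) Discard the members of the new list that cost more than $2B$. Group the others by the value of $\lceil c(F)L/(\varepsilon B)\rceil$. Treat as follows each group in which $F\cup Z_i$ is feasible for some member $F$. Start from $P=Z_i$ and go once through its items, deleting $x$ whenever $F\cup(P-x)$ is feasible for some member $F$. Then choose a member $F^*$ for which $F^*\cup P$ is feasible, record $F^*\cup P$ as a candidate, and put $F^*$ into $\mathcal L_i$.

*Step 3.* Return the cheapest candidate, if there is one.

A sweep makes $O(n)$ exchanges and marks each nonempty set at most once. It therefore makes $O(n^k)$ examinations. A successful sweep in Step 3 of BLOCK multiplies $|S\cap C_j|$ by less than $1-\delta$ and leaves $|S\cap C_i|$ unchanged for $i<j$. Step 2 changes none of these numbers. By lexicographic descent, BLOCK makes $O(\log^w n)$ sweeps. The lists and the set of quota vectors have polylogarithmic size, so $H$ makes $n^k(\log n)^{O(1)}$ tests.

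## 3 Results

For a set $O$ with costs $c_{(1)}\ge c_{(2)}\ge\cdots$, define

$$\Phi(O)=\max_i\,(i-1)c_{(i)}=\max_{h>0}\,h\,\bigl(|\{o\in O:c_o\ge h\}|-1\bigr)^+,$$

with $\Phi(\emptyset)=0$. This function is monotone, and it satisfies $\Phi(O)\le c(O)$ and $\Phi(O\cup A)\le\Phi(O)+c(A)$. If $O$ is feasible, then every set $S$ satisfies

$$a(S\setminus O)\le a(O\setminus S)+\sigma(S).\tag{1}$$

Let $\alpha_r(A)$ be the $r$-th smallest size in $A$, with $\alpha_r(A)=\infty$ if $|A|<r$. Ties between items are broken by a fixed order.

Call a draw in SWEEP *low* if its items in each $C_i$ are among the $d_i+u_i$ smallest items of $S\cap C_i$. If the ruler is $Z$, we also require its item from $Z$ to have size at most $\beta(S)$. Here $\beta(S)$ is the least number such that the items of $S\cap Z$ of size at most $\beta(S)$ cost at least $\delta\,c(S\cap Z)$ in total.

Since $d_i+1>\delta|S\cap C_i|$ throughout a sweep, a draw is low with probability at least $\delta^{k+1}$. The number of examinations in $H$ has a polynomial bound that does not depend on $\nu$. We can thus choose $\nu=O(\log n)$ so that, with probability at least $1-1/n$, every examination that makes draws makes a low one. We assume this event in the proofs of Lemmas 1–3.

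Suppose that a sweep with ruler $C_j$ stalls at $S'$, and let $T\subseteq X\setminus S'$ with $|T|\le k$. A set $U\subseteq X$ is a *cover* of $T$ for this sweep if, with $u_i$ as in Step 3,

$$|U\cap C_i|=u_i\quad\text{and}\quad\alpha_r(U\cap C_i)\ge\alpha_{d_i+r}(S'\cap C_i)\qquad\text{for all } i \text{ and } 1\le r\le u_i.$$

**Lemma 1** *Suppose that a sweep leads from $S$ to $S'$ by $f$ exchanges. On the event above, the following hold.*

*(a) We have $|S\setminus S'|\le(k+1)f$ and $|S'\setminus S|\le kf$. For all $i$ and $r$,*

$$\alpha_r(S\cap C_i)\le\alpha_r(S'\cap C_i)\le\alpha_{r+(k+1)f}(S\cap C_i).$$

*(b) If the ruler is a class, the sweep stalls, and $U$ is a cover of $T$, then $a(T)<a(U)$. If moreover $T=\emptyset$ or $f=0$, then $a(T)+\sigma(S')<a(U)$.*

*(c) If the ruler is $Z$ and the sweep stalls, there is a set $Z'\subseteq Z$ with $c(Z')\ge(1-\delta)c(S'\cap Z)$ such that*

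$$a_z<\alpha_{d_i+1}(S'\cap C_i)+a_x\qquad\text{for all } i,\ z\in C_i\setminus S',\ x\in Z'.$$

**Proof.** (a) An exchange removes at most $k+1$ items and inserts at most $k$. This gives the bounds on the two differences and the upper bound on $\alpha_r(S'\cap C_i)$. By the minimality in Step 4, each swap replaces an item by a strictly larger one. Neither such a swap nor a deletion can decrease the $r$-th smallest size in a class.

(b) Let $S_0$ be the current set when $T$ was last marked. Since a cover exists, $S_0$ had enough items for draws to be made. A low draw $U_0$ failed, so $a(T)+\sigma(S_0)<a(U_0)$. For $r\le u_i$, the monotonicity just proved gives

$$\alpha_r(U_0\cap C_i)\le\alpha_{d_i+r}(S_0\cap C_i)\le\alpha_{d_i+r}(S'\cap C_i)\le\alpha_r(U\cap C_i).$$

Hence $a(U_0)\le a(U)$. Finally $\sigma(S_0)\ge0$, and $S_0=S'$ if $T=\emptyset$ or $f=0$.

(c) Among the current sets of the sweep, let $S_1$ maximize $\beta(\cdot)$. Let $Z'$ consist of the items of $S_1\cap Z$ of size at least $\beta(S_1)$. Then $c(Z')\ge(1-\delta)c(S_1\cap Z)\ge(1-\delta)c(S'\cap Z)$. The argument of (b), applied to $T=\{z\}$, gives $a_z<\alpha_{d_i+1}(S'\cap C_i)+\beta(S_1)$. ∎

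The next lemma says that BLOCK either completes a good solution, or replaces the part of a given solution in $X$ at almost no loss.

**Lemma 2** *Let $O\subseteq X\cup Z$ be feasible, with $n_X=|O\cap X|\ge1$ and $|O\cap C_j|\le m_j\le(1+\varepsilon)|O\cap C_j|$ for all $j$. On the event above, the output $S$ of BLOCK satisfies at least one of the following.*

*(i) $c(S)\le(1+6\varepsilon)c(O)+\Phi(O)/k+2n_X\ell$.*

*(ii) $c(S\cap X)\le(1+6\varepsilon)c(O\cap X)$, and $(S\cap X)\cup(O\cap Z)\cup A$ is feasible for some $A\subseteq Z$ with $|A|\le n_X$.*

**Proof.** We keep the dummy items in $S$, which only increases its cost. Write $s_j=|S\cap C_j|$. The choice of the constants gives

$$wEg_1\le\varepsilon q\ell,\qquad E\le q,\qquad (k+4)d\le E/2.\tag{2}$$

Throughout BLOCK we have

$$s_j\ge m_j+(k+2)d\qquad\text{and}\qquad s_j-\lfloor\delta s_j\rfloor\ge m_j.\tag{3}$$

The first inequality holds initially, since $s_j\ge2q$. A successful sweep with ruler $C_j$ leaves at least $m_j+E-d$ items of that class if $s_j\le4q$, and at least $2q$ otherwise. The second inequality follows from the first if $s_j\le4q$, and is clear otherwise.

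Now let $S$ be the output. Put $e_j=(s_j-m_j-E)^+$ and $e=\sum_je_j$. Suppose that $e>0$, and let $C_p$ be the first overfull class. We claim that every feasible $O'\subseteq X\cup Z$ with $|O'\cap C_j|\le m_j$ for all $j$ satisfies

$$ke\le\bigl|(O'\setminus S)\cap(C_1\cup\dots\cup C_p)\bigr|+(k+1)d-1.\tag{4}$$

For each overfull $C_j$, let $S_j$ be the set at which its sweep stalled in the last execution of Step 3. We call this sweep $j$. Note that $O'\setminus S_j\subseteq C_1\cup\dots\cup C_j$.

First we show that $s_j\le4q$ for all $j$. If $s_j>4q$, then $C_j$ is overfull. Disregard the $d_i$ smallest items of $S_j\cap C_i$ for each $i\le j$. By (3), at least $m_i$ items remain for $i<j$. In $C_j$ there remain at least $s_j-2d_j\ge3q\ge m_j+q+1$. Hence the singletons of $O'\setminus S_j$ and the empty set have pairwise disjoint covers in $S_j\setminus O'$. Adding the inequalities of Lemma 1(b) gives $a(O'\setminus S_j)+\sigma(S_j)<a(S_j\setminus O')$, contrary to (1).

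It follows that sweep $j$ made at most $d$ exchanges and had $d_i\le d$ for $i\le j$. Let $V\subseteq X$ agree with $S_p$ on $C_1,\dots,C_p$, and with $S$ on the later classes. Then $V\subseteq S_p$. Call an item of $V\cap C_i$ *regular* if it is not among the $(k+2)d$ smallest ones. For overfull $C_j$ and $i\le j$, Lemma 1(a) gives

$$\alpha_{d_i+r}(S_j\cap C_i)\le\alpha_{(k+2)d+r}(S\cap C_i)\le\alpha_{(k+2)d+r}(V\cap C_i).$$

So any set of regular items with the right number of items in each class is a cover for sweep $j$.

Put $Q=O'\setminus S_p$. By (2) and (3), the number of regular items of $C_i$ outside $O'$ is at least

- $|Q\cap C_i|$, if $i<p$;
- $|Q\cap C_p|+e_p+E/2+d$, if $i=p$;
- $e_i$, if $i>p$.

Call an item of $Q$ *exceptional* if it lies in some $S_j$. Such an item was removed by sweep $p$ or inserted by another sweep. There are therefore at most $(k+1)wd=E/2$ of them.

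Suppose that $ke\ge|Q|$. Split the nonexceptional items of $Q$ into $e$ possibly empty sets of at most $k$ items, and assign $e_j$ of these sets to sweep $j$. Assign each exceptional item, as a singleton, to sweep $p$. If $d\ge1$, assign one more empty set to sweep $p$. By the counts above, all these sets have pairwise disjoint covers in $V\setminus O'$.

At least one of the inequalities that Lemma 1(b) gives for sweep $p$ includes the term $\sigma(S_p)$. Indeed, if $d\ge1$ we have assigned an empty set, and if $d=0$ that sweep made no exchange. Adding all the inequalities gives $a(Q)+\sigma(S_p)<a(S_p\setminus O')$, contrary to (1). Thus $ke\le|Q|-1$. Since sweep $p$ removed at most $(k+1)d$ items, (4) follows.

We turn to the cost. We have $c(S\cap X)\le\sum_jm_jg_j+wEg_1+eg_p$. Moreover $\sum_jm_jg_j\le(1+\varepsilon)^2c(O\cap X)$ and $q\ell\le(1+\varepsilon)c(O\cap X)$. By (2) and (4),

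$$c(S\cap X)\le(1+5\varepsilon)c(O\cap X)+\frac{g_p}{k}\Bigl(\bigl|(O'\setminus S)\cap(C_1\cup\dots\cup C_p)\bigr|-1\Bigr)^+.\tag{5}$$

If $e=0$, the same bound holds without the last term. For $O'=O$ the last term is at most $(1+\varepsilon)\Phi(O\cap X)/k$, so

$$c(S\cap X)\le(1+6\varepsilon)c(O\cap X)+\Phi(O)/k.$$

If $(1-\delta)c(S\cap Z)\le c(O\cap Z)+n_X\ell$, this proves (i).

Otherwise $S\cap Z\ne\emptyset$, so the sweep with ruler $Z$ that produced $S$ stalled. The set $Z'$ of Lemma 1(c) satisfies $c(Z'\setminus O)>n_X\ell$, and hence $|Z'\setminus O|>n_X$. Replace each $z\in(O\setminus S)\cap C_i$ by two items: one from $Z'\setminus O$, and one from $(S\setminus O)\cap C_i$ that is not among the $d_i$ smallest items of $S\cap C_i$. By (3), all replacements can be chosen distinct. By Lemma 1(c), the resulting set $O'$ is feasible. It has as many items as $O$ in each class, and $O'\cap X\subseteq S$. The last term of (5) vanishes for this $O'$, which proves (ii). ∎

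**Lemma 3** *Let $O$ be feasible with $c(O)\le B$. With probability at least $1-1/n$, algorithm $H(B)$ returns a feasible set of cost at most*

$$c(O)+\Phi(O)/k+50\varepsilon B.$$

**Proof.** The base chosen in Step 1 costs at most $\varepsilon B$. We remove its items from $O$.

For $0<y\le B$, let $\ell(y)$ be the largest term of the sequence $\ell_1,\ell_2,\dots$ below $y$. Its average over the $w$ shifts is at most $(y/w)\sum_{v\ge0}(1+\varepsilon)^{-v}\le\varepsilon y$. Since $\ell_1=\ell(B)$, we can fix a shift with

$$\ell_1+\sum_{o\in O}\ell(c_o)\le2\varepsilon B.\tag{6}$$

Starting from $F_0=\emptyset$ and $O_0=O$, we construct $F_i\in\mathcal L_i$ and $O_i\subseteq Z_i$ with $F_i\cup O_i$ feasible, until we meet a suitable candidate.

At stage $i$, put $n_i=|O_{i-1}\cap X_i|$. If $n_i\ge1$, apply Lemma 2 to $O_{i-1}$ with base $F_{i-1}$; suitable quotas are among those tried. In case (i), stop with the candidate $F_{i-1}\cup S$. In case (ii), put $F'=F_{i-1}\cup(S\cap X_i)$ and $A_i=A$. If $n_i=0$, put $F'=F_{i-1}$ and $A_i=\emptyset$. In both of the latter cases, $F'\cup O'$ is feasible for $O'=(O_{i-1}\setminus X_i)\cup A_i$.

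The estimates below show that $c(F')\le2B$, so $F'$ is not discarded. Let $F^*$ and $P$ be computed for its group. If $P\subseteq O'$, stop with the candidate $F^*\cup P$. Otherwise take $x\in P\setminus O'$. As $x$ was not deleted, $F'\cup(P-x)$ is infeasible, whereas $F^*\cup P$ is feasible. Hence $a(F^*)+a_x>a(F')$. Add $x$ to $A_i$, and continue with $F_i=F^*$ and $O_i=O'+x$. Whether or not we stop here,

$$c(F^*)\le c(F_{i-1})+(1+6\varepsilon)c(O_{i-1}\cap X_i)+\varepsilon B/L.\tag{7}$$

The construction stops at stage $L$ at the latest, because $Z_L=\emptyset$.

Let $\Psi=\sum_i(n_i+1)\ell_i$, summed over the stages reached. The sets $A_i$ cost at most $\Psi$ in total. An item counted by $n_i$ belongs to $O$ or to some $A_h$ with $h<i$, and in the latter case $\ell_i\le\ell_h/2$. Therefore

$$\Psi\le\sum_{o\in O}\ell(c_o)+\Psi/2+2\ell_1,$$

and (6) gives $\Psi\le8\varepsilon B$. So the union $\hat O$ of $O$ and the sets $A_i$ satisfies $c(\hat O)\le c(O)+8\varepsilon B$ and $\Phi(\hat O)\le\Phi(O)+8\varepsilon B$. In particular, $c(F')\le(1+6\varepsilon)c(\hat O)+\varepsilon B\le2B$ at every stage.

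Summing (7) and adding the base, we see that the final candidate costs at most

$$(1+6\varepsilon)c(\hat O)+\Phi(\hat O)/k+2\Psi+2\varepsilon B\le c(O)+\Phi(O)/k+50\varepsilon B.\qquad∎$$

The term $\Phi(O)/k$ is tight. As in [8], we hide a few special items among many equal ones.

**Lemma 4** *Fix an integer $k\ge0$ and a number $1\le\rho<1+1/k$, where $1/0=\infty$. A randomized algorithm that finds a feasible set of cost at most $\rho\cdot OPT$ with probability at least $1/2$ on every instance needs $\Omega(n^{k+1})$ tests in the worst case, even if all costs are 1.*

**Proof.** Choose an integer $t\ge1$ such that $q=kt+1$ and $m=q+t$ satisfy $m/q>\rho$. Give size $m$ to a uniformly random set $O$ of $q$ items, give size $q$ to all other items, and let $M=qm$. Then $O$ is feasible, and so is every set of at least $m$ items. Note that $m=c(O)+\Phi(O)/k$ when $k\ge1$.

A set of fewer than $m$ items, at most $k$ of them in $O$, has size at most $(m-1)q+kt=M-1$. A fixed set of fewer than $m$ items is therefore feasible with probability at most $\binom m{k+1}(q/n)^{k+1}$.

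Fix the random choices of the algorithm, and run it with the answer "feasible" given exactly for sets of at least $m$ items. The true run can succeed only if some set of fewer than $m$ items that is tested or returned in this run is feasible. With $\tau$ tests, this has probability at most $(\tau+1)\binom m{k+1}(q/n)^{k+1}$. ∎

Small sizes do not help, just as they do not help the greedy heuristic in [2]. For a fixed $h$, add to this example $h$ items of size $nm+1$ and negligible cost, and increase $M$ by their total size. Every feasible set contains all of them, so the lower bound persists, and now every size is at most $M/h$.

We now use $H$ to build a heuristic without the error term. Let $k\ge1$ again, and put

$$\rho_k=1+\frac1k,\qquad\kappa=\frac1{8k^2},\qquad\eta=\frac1{40k^2},\qquad\theta=\frac1{10^4k^4}.$$

From here on, $H$ is run with $\varepsilon=\theta/50$.

The next procedure receives numbers $g,B,b$ and a partition of the items into $X$ and $Y$, where all costs in $X$ lie in $[g,(1+\kappa)g]$. Call a set $S$ *admissible* if it is feasible and $c(S\cap Y)\le b$. Given $S$ and an integer $r$, a set $D\subseteq S\cap X$ has two kinds of *repair*:

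- a $Y$-repair runs $H(B)$ on $Y$ with base $(S\cap X)\setminus D$;
- an $X$-repair runs $H(rg/16)$ on $X\setminus S$ with base $S\setminus D$.

The result of a repair is its base together with the output of $H$. The choices below are uniformly random, and an offer that cannot be formed is omitted.

**Procedure LS**

*Step 1.* Run $H(B)$ on $Y$ with base $X$, and let $S$ be $X$ together with the output. Give up unless this yields an admissible set.

*Step 2.* Repeat $I$ times: make the following offers, all from the same $S$, and move to the admissible offer of least cost in $X$ if that cost is below $c(S\cap X)$.

(a) Choose $y\in S\cap X$ and $z\in X\setminus S$. Offer $S-y+z$.

(b) Choose $u\in\{1,\dots,k\}$, a $u$-set $T\subseteq X\setminus S$ and a $(u+1)$-set $U\subseteq S\cap X$. Offer $(S\setminus U)\cup T$.

(c) With probability $n^{-k}$, do the following. Choose $r\in\{1,2,4,\dots\}$ with $r\le n$, a kind of repair, and $y_0\in S\cap X$. Repair $\{y_0\}$. Go once through $(S\cap X)-y_0$, deleting from the result each item whose deletion preserves feasibility. Offer the set $S^*$ so obtained. Then determine

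$$J=\{y\in S\cap S^*\cap X:\ S^*+y_0-y\text{ is feasible}\}.$$

Let $D$ consist of $y_0$ and $r-1$ items of $J$, and offer the repair of $D$.

*Step 3.* Return $S$.

We give up if (c) is to be executed more than $10In^{-k}$ times. For $I=O(n^k\log^2n)$, the procedure thus makes $n^k(\log n)^{O(1)}$ tests.

**Lemma 5** *Let $O$ be feasible. Suppose that $k$ divides $|O\cap X|$, that $c(O\cap Y)\le B$, and that $c(O\cap Y)+\Phi(O\cap Y)/k+\theta B\le b$. For a suitable $I=O(n^k\log^2n)$ depending only on $n$ and $k$, with probability at least $1/2$, LS returns an admissible set $S$ with*

$$c(S\cap X)\le\rho_k\,c(O\cap X)+\frac g{2k}.$$

**Proof.** Put $G=c(S\cap X)-\rho_kc(O\cap X)$, and suppose that $G>g/(2k)$. Define the *gain* of an iteration as the decrease in $c(S\cap X)$, truncated at $G$. We show that its expectation is $\Omega(G/(n^k\log n))$.

From $(S\setminus O)\cap X$ and $(O\setminus S)\cap X$, remove a maximal family of disjoint pairs $(y,z)$ with $y\in S$, $z\in O$ and $a_z<a_y$. Let $P\subseteq S$ and $Q\subseteq O$ be what remains. Every item of $Q$ is at least as large as every item of $P$. Let $f$ be the number of removed pairs plus $|S\cap O\cap X|$.

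Since $G>0$, we have $|O\cap X|\le(1+\kappa)|S\cap X|/\rho_k$, and so

$$|P|\ge|S\cap X|-|O\cap X|\ge|S\cap X|/(4k).\tag{8}$$

Put $t=|P|-|Q|-\lceil|Q|/k\rceil$ and $f_0=f\bmod k$. As $k$ divides $f+|Q|$, we have $|P|-\rho_k|Q|=t+f_0/k$. Each removed pair and each common item contributes at most $-(1/k-\kappa)g$ to $G$. With $\bar c_P$ and $\bar c_Q$ denoting average costs, we get

$$G\le\bar c_P\,(t+f_0/k)+\rho_k|Q|(\bar c_P-\bar c_Q)-f(1/k-\kappa)g,$$

where the middle term is 0 if $Q=\emptyset$. The terms containing $f_0$ and $f$ add up to at most $2k\kappa g=g/(4k)<G/2$. Hence $|Q|(\bar c_P-\bar c_Q)\ge G/8$ or $t\ge G/(8g)$.

Suppose that the first inequality holds. Every swap of $y\in P$ for $z\in Q$ is admissible, and changes the cost by at most $\kappa g<G$. By (8), offer (a) has expected gain at least

$$\frac{|P|\,|Q|\,(\bar c_P-\bar c_Q)}{n\,|S\cap X|}\ge\frac G{32kn}.$$

So suppose that $t\ge G/(8g)$. Since $t$ is an integer, $t\ge1$. Put $t'=\lceil t/2\rceil$ and $\beta=\alpha_{\lceil|P|/2\rceil}(P)$. Let $P'$ be $P$ without its $t'$ largest items, each of which has size at least $\beta$. Put $W=\sigma((S\cap X)\cup(O\cap Y))$. By (1) and the choice of the removed pairs,

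$$W+a(Q)-a(P')\ge t'\beta.\tag{9}$$

Let $Q^+=\{z\in Q:a_z\ge64\beta\}$. We distinguish two cases.

*Case 1. Either $W\ge\max(1,t'/2)\beta$, or both $t'\ge256$ and $a(Q^+)\ge t'\beta/4$.*

Let $r$ be the largest power of two not exceeding $\max(1,t'/8)$. We claim that one kind of repair has the following property: if $a(D)\le(2r-1)\beta$, then with probability at least $1-1/n$ it gives an admissible set and adds at most $rg/2$ to the cost in $X$.

Under the first alternative $a(D)\le W$, so $O\cap Y$ completes the base of the $Y$-repair to a feasible set, and Lemma 3 applies. Under the second alternative $r\ge32$. Take $r/32$ items of $Q^+$, or all of $Q^+$ if it has fewer. These items have total size at least $2r\beta$ and cost at most $rg/16$. Lemma 3 then applies to the $X$-repair, which adds at most $3rg/16$. This proves the claim.

With probability $\Omega(1/(n^k\log n))$, part (c) is executed with this $r$, this kind of repair, and an item $y_0\in P$ whose rank by increasing size lies between $|P|/4$ and $\lceil|P|/2\rceil$. Here we use (8). Then $a_{y_0}\le\beta$, so the claim applies to $\{y_0\}$.

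If at least $r-1$ further items are deleted, $S^*$ lowers the cost in $X$ by at least $rg/2$. Otherwise $r\ge2$, so $|P|/4\ge2r$. At least $r-1$ items of $P$ that are no larger than $y_0$ then remain in $S^*$, and they belong to $J$. As they could not be deleted, $\sigma(S^*)<\beta$. Every item of $J$ therefore has size at most $a_{y_0}+\sigma(S^*)\le2\beta$. Thus $a(D)\le(2r-1)\beta$, and by the claim the repair of $D$ lowers the cost in $X$ by at least $rg/2$.

Since $r\ge t/32$, the gain is $\Omega(G)$ with probability $\Omega(1/(n^k\log n))$.

*Case 2. Case 1 does not hold.*

By (9), $a(Q)>a(P')$, so $Q$ is nonempty. Split $Q$ into $\lceil|Q|/k\rceil$ nonempty sets $T_i$ of at most $k$ items. As $|P'|\ge|Q|+\lceil|Q|/k\rceil$, we can choose uniformly random disjoint sets $U_i\subseteq P'$ with $|U_i|=|T_i|+1$. Call $i$ *good* if $a(T_i)\ge a(U_i)$. At least one index is always good.

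If $t'\ge256$, then $a(Q^+)<t'\beta/4$, so $\beta>0$. In that case (9) gives

$$\sum_i\bigl(a(T_i\setminus Q^+)-a(U_i)\bigr)\ge t'\beta/4.$$

Each term is at most $64k\beta$, so at least $t'/(256k)$ indices are good. Thus, whatever the value of $t'$, there are always $\Omega(t)$ good indices.

Offer (b) chooses $T=T_i$ with probability at least $1/(kn^k)$. We have $|P'|\ge|T_i|+1$ and $|P'|\ge|P|/3$. By (8), the offer then chooses $U\subseteq P'$ with probability $\Omega(1)$, and given this, $U$ is distributed as $U_i$. So offer (b) is admissible with probability $\Omega(t/n^k)$. It then lowers the cost by at least $(1-k\kappa)g\ge g/2$, and its gain is at least $g/(2k)$. The expected gain is $\Omega(tg/n^k)=\Omega(G/n^k)$.

To finish, let $G'=G$ if $G>g/(2k)$, and $G'=0$ otherwise. Initially $G'\le2ng$. Each iteration multiplies the expectation of $G'$ by at most $1-\Omega(1/(n^k\log n))$. After $I=O(n^k\log^2n)$ iterations the expectation is at most $g/(20k)$, so $G'=0$ with probability at least $9/10$. By Lemma 3, Step 1 fails with probability at most $1/n$. By Markov's inequality, the limit on (c) is exceeded with probability at most $1/10$. ∎

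It remains to choose $Y$ so that $H$ saves at least $g/(2k)$ on it. We achieve this by moving a random sample of the items of nearly equal cost into $Y$. The **improved heuristic** $IH$ is as follows.

**Algorithm $IH$**

*Step 1.* If the empty set is feasible, return it. Otherwise find by binary search the least cost $c_0$ such that the items costing at most $c_0$ form a feasible set. Then $c_0\le OPT\le nc_0$. Below, $B$ ranges over the powers of 2, and $\gamma$ over the powers of $1+\eta$, in the interval $[c_0/(4n),\,2nc_0]$.

*Step 2.* Run $H(B)$ for every $B$.

*Step 3.* For every $\gamma$ and $B$, every $p\in\{1/2,1/4,\dots\}$ with $p\ge1/n$, and every positive multiple $b\le3B$ of $\theta B$, repeat the following $\lceil4k\ln n\rceil$ times. The *window* consists of the items with costs in $[\gamma/(1+\eta),(1+\eta)^3\gamma]$, and the *core* of those with costs in $[\gamma,(1+\eta)^2\gamma]$. Let $Y$ contain all items outside the window, and each core item independently with probability $p$. Let $X$ contain the other items. Run LS with $g=\gamma/(1+\eta)$; this is allowed because $(1+\eta)^4\le1+\kappa$.

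*Step 4.* Return the cheapest feasible set found.

**Theorem** *For every fixed integer $k\ge1$, and for all positive costs and hidden nonnegative sizes, $IH$ makes $n^k(\log n)^{O(1)}$ tests and returns a feasible set. With probability at least $1-1/n$, this set costs at most*

$$(1+1/k)\cdot OPT.$$

*Consequently, for every fixed $\rho>1$ and $K=\lceil1/(\rho-1)\rceil$, ratio $\rho$ can be attained with probability at least $1/2$ using $n^K(\log n)^{O(1)}$ tests, and this requires $\Omega(n^K)$ tests.*

**Proof.** The algorithm makes polylogarithmically many calls to $H$ and LS, which gives the number of tests. The rest of its computation is polynomial. Let $O\ne\emptyset$ be optimal.

For a nonempty set $A$, put $\Delta(A)=c(A)-\Phi(A)$. Then $c(A)+\Phi(A)/k=\rho_kc(A)-\Delta(A)/k$. The number $\Delta(A)$ is at least the largest cost in $A$, and

$$\Delta(A)=\min_h\Bigl(h+\sum_{j\in A,\ c_j<h}c_j+\sum_{j\in A,\ c_j\ge h}(c_j-h)\Bigr),\tag{10}$$

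where $h$ ranges over the costs in $A$. We distinguish two cases.

(a) $\Delta(O)\ge c(O)/(800k^3)$.

Take $B$ with $c(O)\le B<2c(O)$. Then $\theta B\le\Delta(O)/k$. By Lemma 3, Step 2 finds a set of cost at most $\rho_kc(O)$ with probability at least $1-1/n$.

(b) $\Delta(O)<c(O)/(800k^3)$.

Let $h^*$ attain the minimum in (10) for $O$. Since $nh^*\ge\Phi(O)\ge c(O)/2$, one of the values $\gamma$ satisfies $\gamma\le h^*<(1+\eta)\gamma$. Each item of $O$ outside the core contributes at least a fraction $\eta/2$ of its cost to (10). These items therefore cost at most $2\Delta(O)/\eta\le c(O)/10$ in total. Also $\gamma\le\Delta(O)$.

Let $v$ be the total cost of the items of $O$ outside the window, and put $\mu=v/\gamma+16k^3$. The bounds just obtained give $\mu\gamma\le c(O)/5$. So the number $q_0$ of core items in $O$ satisfies

$$q_0\ge\frac{0.9\,c(O)}{2\gamma}\ge2\mu.$$

Hence one of the values $p$ satisfies $\mu\le pq_0<2\mu$.

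Let $q_1$ be the number of core items of $O$ that are put into $Y$. It is binomial with mean $pq_0$. By Chebyshev's inequality, $\mu/2\le q_1\le3\mu$ except with probability at most $4/\mu$. Every $k$-th root of unity $\omega\ne1$ satisfies

$$|1-p+p\omega|^2=1-2p(1-p)(1-\operatorname{Re}\omega)\le1-8p/k^2.$$

By Fourier inversion, $q_1$ lies in any given residue class modulo $k$ with probability at least $1/k-e^{-4\mu/k^2}$. So with probability at least $1/(2k)$, we have $\mu/2\le q_1\le3\mu$ and $k$ divides $|O\cap X|$. Assume that this happens.

Write $\Delta_Y=\Delta(O\cap Y)$. Since $q_1\ge1$, we have $\Delta_Y\ge\gamma$. Now consider (10) for $O\cap Y$. If $\gamma/(1+\eta)<h\le(1+\eta)^2\gamma$, the items outside the window contribute at least $\eta v/2$. For any other $h$, the core items contribute at least $\eta\gamma q_1/2\ge\eta v/4$. Hence $\Delta_Y\ge\eta v/4$, and

$$c(O\cap Y)\le v+2\gamma q_1\le7(v+16k^3\gamma)\le1232k^3\Delta_Y.$$

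Take $B$ with $c(O\cap Y)\le B<2c(O\cap Y)$, so that $2\theta B\le\Delta_Y/(2k)$. Let $b$ be the least multiple of $\theta B$ that is at least $c(O\cap Y)+\Phi(O\cap Y)/k+\theta B$. Both values are tried in Step 3, and

$$b\le\rho_kc(O\cap Y)-\frac{\Delta_Y}k+2\theta B\le\rho_kc(O\cap Y)-\frac\gamma{2k}.$$

By Lemma 5, with probability at least $1/2$, LS returns a feasible set of cost at most

$$\rho_kc(O\cap X)+\frac g{2k}+b\le\rho_kc(O).$$

Each repetition with these parameters thus succeeds with probability at least $1/(4k)$. All $\lceil4k\ln n\rceil$ repetitions fail with probability at most $1/n$.

For the last assertion, note that $1+1/K\le\rho<1+1/(K-1)$. The upper bound is the first assertion with $k=K$. The lower bound is Lemma 4 with $k=K-1$. ∎

We have not determined which logarithmic factors are necessary, nor whether a deterministic heuristic can attain the same exponents.
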